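# How Many Arms Does Base Station Switching Need? Nearly Tight Bounds for Planar Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandit policies for base station (BS) switching use each of the $2^Y-1$ ON/OFF configurations of $Y$ stations as an arm. This paper determines how many arms must be kept when the traffic is not known in advance. We consider planar networks of extent polynomial in $Y$, with nearest-station association, inter-cell and self interference, path-loss exponent above 2, powers of bounded ratio, and users within radio coverage. For every traffic profile, each configuration that gives all users a spectral efficiency of at least $1/T$ must be matched by a retained arm within a factor $g$ in load, user rates and energy efficiency. For $T\ge2$ and $1\le g\le c\sqrt Y$, the logarithm of the number of arms needed in the worst network is

$$\frac{Y}{g^2}\min\Big\{g,\;1+\frac Tg\Big\}$$

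up to polylogarithmic factors. For $g\ge C\sqrt Y\log^2Y$, one configuration chosen without traffic information suffices. Without a rate requirement, the number of arms thus falls from $e^{\Omega(\sqrt Y)}$ to one while $g$ grows by a polylogarithmic factor. The lower bound also holds for the learning time, transferred history included, of every policy that observes one network-wide feasibility bit and the reward of feasible slots.

**Keywords:** Energy efficiency, green cellular networks, multi-armed bandit, transfer learning, lower bound, solution portfolio.

## 1 Introduction

Base stations account for most of the energy consumed by a cellular network, and they are dimensioned for a peak that lasts a small part of the day [1, 2]. Putting some of them to sleep saves energy, but the decisions are coupled. A sleeping BS hands its users to its neighbors, while an active BS attracts users and interferes with all the others.

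Modi, Mary and Moy [1] treat this problem as a restless multi-armed bandit. Each configuration is an arm, its state tells whether all load and rate constraints hold, and its reward is the energy efficiency (EE). Their policy, TLEEM-UCB, reuses the observations of earlier days and starts by trying all $2^Y-1$ arms. They note that convergence would be too slow with 50 stations.

These arms are far from arbitrary. The stations lie in a plane, cells are Voronoi regions, and interference decays with distance. One may therefore hope that a short list of arms is nearly as good as the full list, especially when the network has spare capacity. In this work, we find the worst-case length of the shortest such list for every approximation factor, up to polylogarithmic factors in the exponent and in the point where one arm becomes enough.

### 1.1 Related Work

NP-hardness is the usual argument for the difficulty of BS switching [1, 2]. It does not say how many configurations must be retained or tried. Gilkar and Ghatak [3] recently applied a combinatorial bandit policy to sleep control, and point out that the usual guarantees may fail because the reward is not monotone.

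Several works reduce the number of activation patterns once the traffic is given. Zhuang, Guo and Honig [4] show that, in their conservative model, an optimal spectrum allocation uses at most $Y$ patterns. Lei et al. [5] optimize time sharing among patterns, and González et al. [6] precompute topologies for a given spatial traffic profile. Here the list is fixed before the traffic, and a single arm must carry it, as in the benchmark of [1].

Our lists are portfolios in the sense of Gupta, Moondra and Singh [7, 8], who study the trade-off between size and approximation for scheduling, covering and facility location. We are not aware of an earlier result of this kind for BS switching.

Bandits with historical data are analyzed in [9], and problem-dependent lower bounds for transfer appear in [10]. These results do not address whether hard instances can arise from planar propagation. Search with only feasibility feedback is studied in [11].

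Our proofs borrow several standard ideas: summation of interference over dyadic shells [12], graded quadtrees from mesh generation [13], hitting sets by random sampling [14], and the principle of placing every solution inside one of a few containers [15, 16].

### 1.2 Contributions

Under Condition 1 below, and with $\Psi=(Y/g^2)\min\{g,1+T/g\}$, the paper establishes the following results.

- For $T\ge2$ and $g\le c\sqrt Y$, a network of identical stations needs $e^{\Omega(\Psi)}$ arms, even if only the load has to be approximated.
- In every network of polynomial extent, $e^{\Psi\,\mathrm{polylog}\,Y}$ arms suffice, and a single arm achieves the factor $O(\sqrt Y\log^2Y)$.
- In the hard network, a policy that observes the state bit and the reward of feasible slots needs $e^{\Omega(\Psi)}$ slots to find any feasible configuration, although one exists with $g$-fold spare capacity.

### 1.3 Paper Structure

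Section 2 gives the model and the question. Section 3 presents the constructions and the theorems. Section 4 discusses them and Section 5 concludes. The proofs are in the appendices.

## 2 Methods and Problem Formulation

Table 1 lists the notation. The letters $c$ and $C$ denote positive constants that depend only on the parameters $\alpha,\kappa,\phi$ introduced below. Their values may change between occurrences.

**Table 1** Main symbols.

| Symbol | Meaning |
|---|---|
| $\mathcal Y$, $Y$ | set and number of BS sites |
| $2^L$ | side of the service area |
| $A$, $B$ | configurations, i.e. nonempty sets of active sites |
| $X$, $\lambda(x)$ | set of users, demand of user $x$ |
| $\Theta_A(x)$, $\rho(A)$ | rate of $x$ and largest cell load under $A$ |
| $g$ | approximation factor |
| $1/T$ | smallest rate of the configuration to be matched |
| $N$ | worst-case number of arms needed |
| $D(y,r)$ | closed disc with center $y$ and radius $r$ |

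### 2.1 Network Model

We use the downlink model of [1] with power-law propagation. The set $\mathcal Y$ consists of $Y\ge2$ distinct sites in $\Omega=[0,2^L)^2$, where $L\ge1$ is an integer. The unit of length is the distance at which path loss saturates, such as the antenna height. Put $d(x,z)=\max\{1,|x-z|\}$ and $d(x,A)=\min_{z\in A}d(x,z)$.

#### 2.1.1 Traffic Profile and BS Selection Rule

A traffic profile is a finite set $X\subset\Omega$ of users with demands $\lambda(x)\ge0$. The demand is the arrival rate times the mean file size. Each point ranks the sites by Euclidean distance, with ties broken in a fixed order. A user is served by the first active site in its ranking.

#### 2.1.2 Channel Model

Let $P_z(x)$ be the power received at $x$ from $z$, let $\sigma^2\ge0$ be the noise, and let $\phi\in(0,1]$ be the self-interference factor. With unit bandwidth, a user served by $z\in A$ has rate

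$$\Theta_A(x)=\log_2\Big(1+\frac{P_z(x)}{\phi P_z(x)+\sum_{z'\in A\setminus\{z\}}P_{z'}(x)+\sigma^2}\Big).$$

#### 2.1.3 System Load and Power Consumption

Let $X_z(A)$ be the set of users served by $z$, and let $P^{\rm tot}_z$ be the power that $z$ consumes when active. The largest load and the network EE are

$$\rho(A)=\max_{z\in A}\sum_{x\in X_z(A)}\frac{\lambda(x)}{\Theta_A(x)},\qquad EE(A)=\sum_{z\in A}\sum_{x\in X_z(A)}\frac{\Theta_A(x)}{P_z^{\rm tot}}.$$

The following condition is assumed throughout.

**Condition 1** *For fixed $\alpha>2$ and $\kappa\ge1$, the numbers $P_z(x)\,d(x,z)^\alpha$ and $P_z^{\rm tot}$ lie in $[1/\kappa,\kappa]$. Every user is covered by the full deployment, in the sense that $\sigma^2d(x,\mathcal Y)^\alpha\le\kappa$.*

The factor $\kappa$ absorbs bounded differences between macro and micro stations.

### 2.2 Problem Formulation

The switching problem of [1] is

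$$\max_{A\neq\emptyset}\ EE(A)\quad\text{s.t.}\quad\rho(A)\le\rho_{th},\qquad\Theta_A(x)\ge\Theta^{\min}\quad\forall x\in X.\tag{1}$$

Let $g\ge1$ and $0<T\le\infty$. A family $\mathcal K$ of configurations is a **$(g,T)$-arm set** if the following holds. For every traffic profile and every $A$ with $\Theta_A\ge1/T$ on $X$, some $B\in\mathcal K$ satisfies

$$\rho(B)\le g\,\rho(A),\qquad\Theta_B\ge\Theta_A/g\ \text{ on }X,\qquad EE(B)\ge EE(A)/g.\tag{2}$$

Restricting (1) to such a family, with $1/T=\Theta^{\min}$, costs at most a factor $g$ in the objective and in each constraint. The value $T=\infty$ means that $A$ is unrestricted.

Let $N=N(Y,L,g,T)$ be the least integer such that every network has a $(g,T)$-arm set of at most $N$ configurations. We compare $\ln N$ with

$$\Psi=\frac{Y}{g^2}\min\Big\{g,\;1+\frac Tg\Big\}.$$

## 3 Arm Sets for Energy Efficient Network

### 3.1 A Hard Network

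Take identical stations with $P_z(x)=d(x,z)^{-\alpha}$, $P_z^{\rm tot}=1$ and $\sigma=0$. Fix integers $1\le u\le k$ with $9k^2\le Y$, and put

$$m=6k^2+u,\qquad t=uk,\qquad\epsilon=m^{-2},\qquad R=Y^2,\qquad e(\theta)=(\cos\theta,\sin\theta).$$

A *wheel* centered at the origin has the following sites.

- A *hub* at the origin.
- Ring sites $a_j=R\,e(2\pi j/m)$ for $1\le j\le m$. The first $6k^2$ are *ordinary* and form $2k$ arcs of $3k$ consecutive sites. The last $u$ are *selectors*.
- For each selector $a_j$ and each $1\le i\le u$, an outer site $b_{j,i}=(3+\epsilon)R\,e(\theta_{j,i})$, where $\theta_{j,i}=2\pi j/m+i/(um)$.

Users may stand at the hub, at the ordinary sites, and at the *inner* and *outer positions*

$$v_j=(\tfrac12+\epsilon)R\,e(2\pi j/m),\qquad y_{j,i}=2R\,e(\theta_{j,i}).$$

A wheel has at most $9k^2$ sites. The network consists of $J=\lfloor Y/(9k^2)\rfloor$ wheels and enough isolated sites to reach $Y$. Wheel centers and isolated sites lie on a line at spacing $100YR$, so the network fits in a square of side $100Y^4$.

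The traffic is drawn independently in each wheel, according to one of two laws.

**Law I.** All user positions are occupied. Demands are zero except for the following, with all draws independent.

1. The user at the hub has demand 1.
2. Draw $u$ arcs uniformly with replacement. The users at the $k$ middle sites of each drawn arc have demand 1.
3. Draw a uniform set of $t$ ordinary sites. For each drawn $a_j$, the user at $v_j$ has demand $1/t$.
4. A fair coin declares each selector $a_j$ *needed* or *forbidden*. If it is needed, $v_j$ has demand $1/t$. If it is forbidden, each of $y_{j,1},\dots,y_{j,u}$ has demand $1/t$.

**Law II** (used with $u=1$). A fair coin chooses between a user of demand 1 at every ordinary site, and a single user of demand 1 at $v_1$.

Law I leaves no safe number of active stations. A sparse configuration misses a busy arc. A moderately dense one sends many inner users to the hub. A very dense one creates so much interference that it must guess most of the coins correctly.

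### 3.2 Reduced Arm Sets

Now let the network be arbitrary. The *dyadic squares* are the half-open squares of sides $2^L,\dots,2,1$ obtained by repeatedly quartering $\Omega$. The center of $Q$ is denoted by $x_Q$.

List the sites in depth-first quadtree order, so that the sites of any dyadic square are consecutive. For an integer $q\ge1$, cut the list into $\lceil Y/q\rceil$ intervals of at most $q$ sites, called *$q$-blocks*. A dyadic square meets at most two blocks that it does not contain.

**Enlarged arms.** A *prefix* is an initial segment, possibly empty, of the ranking of some point. The family $\mathcal E_q$ consists of the nonempty sets obtained from a union of $q$-blocks by deleting $\lceil C_1(LY/q)\ln(2Y)\rceil$ prefixes. The constant $C_1$ is fixed in Appendix C.

**Graded arms.** For weights $p:\mathcal Y\to[0,\infty)$ and $\ell\ge1$, define

$$f_\ell(x,z)=\Big(\frac{\ell}{\max\{\ell,|x-z|\}}\Big)^{\alpha},\qquad M_p(x,\ell)=\sum_{z\in\mathcal Y}p(z)f_\ell(x,z),\qquad W(x,\ell)=\sigma^2\ell^\alpha+M_p(x,\ell).$$

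We write $M_A$ when $p$ is the indicator of $A$, and $p(Q)$ for the total weight in a region $Q$.

A dyadic square $Q$ of side $s$ is *heavy* if it contains a site and either $Q=\Omega$ or $W(x_Q,s)\ge1$. The configuration $B_p$ activates the first site of each heavy square.

The family $\mathcal G_q$ consists of all $B_p$ for which $p$ equals $1/q$ on a union of $q^2$-blocks, equals 1 on at most $\lceil Y/q^2\rceil T/q$ other sites, and vanishes elsewhere. Finally, $B^\circ$ denotes $B_p$ for the constant weight $p=Y^{-1/2}$.

### 3.3 Size Analysis

**Theorem 1** *Let $1\le g\le c\sqrt Y$, $2\le T\le\infty$ and $2^L\ge100Y^4$. There are a network of $Y$ identical stations and a random traffic profile such that:*

1. *in every realization, some configuration $A$ has $\rho(A)\le8$ and $\Theta_A\ge1/T$ on $X$;*
2. *every fixed configuration $B$ satisfies $\mathbb P(\rho(B)\le8g)\le e^{-c\Psi}$.*

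*Consequently $\ln N\ge c\Psi$. If $T\ge Cg$, the set $X$ is the same in all realizations.*

*Proof* See Appendix B. □

**Theorem 2** *Assume Condition 1.*

1. *In every network, $\{B^\circ\}$ is a $(CL^2\sqrt Y,\infty)$-arm set.*
2. *For all $g\ge1$ and $0<T\le\infty$, we have $\ln N\le CL^6(\ln Y)^2\,\Psi$.*

*Proof* See Appendix C. □

### 3.4 Consequence for Transfer Learning

Let the traffic be constant in time, which is the simplest Markovian case. After playing $B$, the controller observes the state $S$, equal to 1 if $B$ is feasible for (1) and 0 otherwise, and the reward $S\cdot EE(B)$.

A transfer policy may be randomized and may know the network. It first collects $H$ historical slots on the *same* traffic and then plays $n$ target slots. Its regret $\Phi(n)$ is $n\mu^*$ minus its expected total reward in the target slots, where $\mu^*$ is the optimal value of (1).

**Corollary 1** *Assume the hypotheses of Theorem 1, $\rho_{th}>0$ and $\Theta^{\min}\le1/T$. For every transfer policy on that network and all $n,H$, there is a traffic profile that admits a feasible configuration with load at most $\rho_{th}/g$, and for which*

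$$\Phi(n)\ge n\mu^*\big(1-(n+H)e^{-c\Psi}\big).$$

*If $T\ge Cg$, this remains true when $EE(B)$ is also reported in infeasible slots, as in [1]. It then also remains true with unlimited additional history from the same profile at sufficiently low intensity.*

*Proof* See Appendix D. □

Conversely, suppose that $\Theta^{\min}\le1/(gT)$ and that some $A$ has load at most $\rho_{th}/g$ and rates at least $1/T$. By (2), playing each member of a $(g,T)$-arm set once finds a feasible configuration with EE at least $EE(A)/g$. Theorem 2 therefore also bounds the learning time in this setting.

### 3.5 Complexity and Scalability Issues

At most $Y(L+1)$ dyadic squares contain a site, so $B^\circ$ is computed with a number of arithmetic operations polynomial in $Y$ and $L$. The families $\mathcal E_q$ and $\mathcal G_q$ are also independent of the traffic, and can replace the full action space in an index policy.

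For constant $g$, however, Theorem 1 shows that $e^{\Omega(Y)}$ arms remain necessary in the worst network. Pruning can at best improve the base of the exponential in [1].

## 4 Results and Discussion

Table 2 summarizes the theorems for $100Y^4\le2^L\le Y^{O(1)}$ and $T\ge2$.

**Table 2** Number of arms needed. The first three rows assume $1\le g\le c\sqrt Y$ and hold up to factors polylogarithmic in $Y$.

| Range of $g$ | $\ln N$ |
|---|---|
| $g\le\sqrt T$ | $Y/g$ |
| $\sqrt T\le g\le T$ | $YT/g^3$ |
| $g\ge T$ | $Y/g^2$ |
| $g\ge C\sqrt Y\log^2Y$ | $0$ |

### 4.1 The Threshold at $\sqrt Y$

For $T=\infty$, a list of $e^{o(\sqrt Y)}$ arms cannot guarantee the factor $c\sqrt Y$, even if its best arm is selected with full knowledge of the traffic. The single arm $B^\circ$ guarantees $O(\sqrt Y\log^2Y)$. In the worst case, learning over such a list thus gains at most a polylogarithmic factor over not learning at all.

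The obvious fixed choices do not achieve this factor. In a single wheel with $k$ of order $\sqrt Y$, activating all stations loses a factor $\Omega(Y)$ on one profile of Law II. Activating only one station loses $\Omega(Y)$ on the other.

### 4.2 Role of the Rate Constraint

A minimum rate makes the problem strictly easier to approximate. With a constant minimum spectral efficiency, as in the simulations of [1], the exponent is $Y/g^2$ instead of $Y/g$. Polynomially many arms still cannot guarantee a factor $o(\sqrt{Y/\ln Y})$.

### 4.3 Scope

The bounds are asymptotic and concern worst-case deployments and traffic. They do not conflict with the good results reported in [1] for ten stations and homogeneous traffic. Corollary 1 relies on the single network-wide state bit, and does not cover controllers that receive per-cell or per-cluster reports. Time sharing between configurations is outside problem (1) and is not covered either.

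## 5 Conclusion

For planar networks of polynomial extent under Condition 1, we determined the exponent of the number of arms needed for approximate BS switching, up to polylogarithmic factors. It has three regimes governed by the rate requirement, and it vanishes once the approximation factor slightly exceeds $\sqrt Y$. With a single feasibility bit, the same exponent limits learning, and transferred slots merely count toward the total. Removing the logarithmic gaps and finding the exponent for random deployments remain open.

## Appendix A: Two Preliminary Lemmas

Define the interference index

$$I_A(x)=\sigma^2d(x,A)^\alpha+\sum_{z\in A}\Big(\frac{d(x,A)}{d(x,z)}\Big)^\alpha=\sigma^2d(x,A)^\alpha+M_A\big(x,d(x,A)\big).$$

The serving site contributes 1, so $I_A(x)\ge M_A(x,d(x,A))\ge1$.

**Lemma 1** *We have $\kappa^{-2}\le\Theta_A(x)I_A(x)\le2\kappa^2/\phi$. In the network of Section 3.1, $\Theta_A(x)\ge1/I_A(x)$.*

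*Proof* Let $F\ge1$ be the total received power, noise included, divided by the serving power. Then $F/I_A(x)\in[\kappa^{-2},\kappa^2]$, and $F=I_A(x)$ in Section 3.1. The SINR equals $1/(F-1+\phi)$, which lies between $1/F$ and $1/(\phi F)$. Finally, $\log_2(1+s)\ge s$ on $[0,1]$ and $\log_2(1+s)\le2s$ for $s\ge0$. □

Thus all rates are at most $C$, and a user contributes $\lambda(x)I_A(x)$ to its server's load, up to constant factors.

**Lemma 2** *Let $A$ be a configuration, $r\ge1$ and $\eta>0$.*

1. *Consider a set of users in $D(y,r)$, all with $d(x,A)\ge\eta r$, that is served by $s$ stations. Each of these users has $M_A(x,d(x,A))\ge s(1+4/\eta)^{-\alpha}$. Their total demand is at most $C(1+4/\eta)^\alpha\rho(A)$.*
2. *The total demand in $D(y,r)$ is at most $C(1+|A\cap D(y,2r)|)\rho(A)$.*

*Proof* Let $x,x'$ be users in the set, and let $z'$ serve $x'$. Then

$$d(x,z')\le d(x',A)+2r\le d(x,A)+4r\le(1+4/\eta)\,d(x,A).$$

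This gives the bound on $M_A$. By Lemma 1, these users have rate at most $C(1+4/\eta)^\alpha/s$. The demand that one station receives from them is at most $\rho(A)$ times this rate. Summing over the $s$ stations proves part 1.

For part 2, users with $d(x,A)<r$ are served from $D(y,2r)$, and each station carries demand at most $C\rho(A)$. Part 1 with $\eta=1$ handles the other users. □

## Appendix B: Proof of Theorem 1

### B.1 Geometry of a Wheel

We use $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ for $|\theta|\le\pi$, and $m\ge7$. Sites outside a wheel are at distance at least $90YR$ from its users, so they come last in those users' rankings.

**(G1)** *The user at $v_j$ ranks $a_j$ first and the hub second.*

In units of $R$, these sites are at distances $1/2-\epsilon$ and $r=1/2+\epsilon$. Any other ring site has squared distance at least

$$r^2+1-(1+2\epsilon)\cos(2\pi/m)\ge r^2+1-(1+2\epsilon)(1-8\epsilon)>r^2.$$

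Outer sites are at distance more than 2.

**(G2)** *The user at $y_{j,i}$ ranks $a_j$ first and $b_{j,i}$ second.*

In units of $R$, the squared distance to $a_j$ is $5-4\cos(i/(um))\le1+2\epsilon$. The squared distance to $b_{j,i}$ is $(1+\epsilon)^2$, and the other outer sites are farther. Any other ring site differs in angle by at least $5/m$, so its squared distance is at least $1+20\epsilon>(1+\epsilon)^2$. The hub is at distance 2.

**(G3)** *If $B$ has $s$ active sites in the wheel, then $I_B\ge18^{-\alpha}s$ at every inner and outer position. The same holds at the hub if the hub is OFF.*

Indeed, all the distances to these active sites lie between $R/3$ and $6R$.

**(G4)** *If $A$ contains the hub and $s$ sites of the wheel in total, every user of the wheel has $I_A\le s+1$. A user standing at an active site has $I_A\le2$.*

In the first case, the server is within $2R$, so sites outside the wheel contribute at most $Y(45Y)^{-\alpha}\le1$. In the second case, $d(x,A)=1$ and every other site is at distance at least $4R/m\ge4Y$.

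### B.2 A Good Configuration Exists

Under Law I, activate the hub, the middle sites of the drawn arcs, the $t$ drawn ordinary sites, the needed selectors and all outer sites. This makes at most $1+2t+u+u^2\le5t$ sites per wheel. By (G4) and Lemma 1, every rate is at least $1/(6t)$.

By (G1) and (G2), each station serves at most two users of positive demand. One stands at the station and contributes at most 2 to its load. The other is an inner or outer user and contributes at most 6. Hence $\rho(A)\le8$.

Under Law II, activate the hub and every site at which a user stands. By (G4), every rate is at least $1/2$ and $\rho(A)\le2$. Under both laws the isolated sites stay OFF.

### B.3 Every Fixed Configuration Is Likely to Fail

Fix $B$ and one wheel. We claim that there is an event, determined by the draws in that wheel and of probability at least $1-e^{-u/8}$, on which

$$\rho(B)\ge c_0k.\tag{3}$$

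Here $c_0\in(0,1]$ is a constant.

We use Hoeffding's inequality [17] in the following form. If $s$ items are sampled, with or without replacement, from a population of which at least half is marked, then more than $s/4$ of them are marked with probability at least $1-e^{-s/8}$.

Let $a$ be the number of ordinary sites of the wheel that belong to $B$. Consider Law I first.

*Case 1: $a\le k$.* At least half of the arcs contain no active site. One of them is drawn with probability at least $1-2^{-u}$. Its $k$ middle users lie in a disc of radius $r=2\pi kR/m$. They are at distance at least $4kR/m=2r/\pi$ from every site outside the arc, and hence from $B$. Lemma 2(1) gives $k\le C\rho(B)$.

If $a>k$ and the hub is OFF, the user at the hub gives (3) by (G3). In the remaining cases we may therefore assume that the hub is ON.

*Case 2: $k<a\le3k^2$.* At least half of the ordinary sites are OFF. With probability at least $1-e^{-t/8}$, more than $t/4$ of the $t$ drawn sites are OFF. By (G1), their inner users go to the hub. Their total demand exceeds $1/4$, and each has $I_B\ge ck$ by (G3). This gives (3).

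*Case 3: $a>3k^2$.* By (G3), each inner or outer user of demand $1/t$ contributes at least $ck^2/t=ck/u$ to its server's load. Call a selector *wrong* if it is needed and OFF, or forbidden and ON. Selectors are wrong independently with probability $1/2$. So more than $u/4$ are wrong with probability at least $1-e^{-u/8}$.

On that event, if some forbidden selector is ON, it serves its $u$ outer users by (G2). Otherwise more than $u/4$ needed selectors are OFF, and the hub serves their inner users by (G1). Either way (3) holds.

Now consider Law II. If $a\le k$, the first profile gives (3) as in Case 1. If $a>k$, the second profile gives (3) by (G3). The event thus has probability $1/2\ge1-e^{-1/8}$, which proves the claim.

The wheels are independent, so

$$\mathbb P\big(\rho(B)<c_0k\big)\le e^{-uJ/8}.\tag{4}$$

### B.4 Choice of the Parameters

Put $k=\lceil9g/c_0\rceil$, so that $c_0k>8g$. The hypothesis $g\le c\sqrt Y$ ensures $9k^2\le Y$, and then $J\ge Y/(18k^2)$.

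If $T\ge6k$, use Law I with $u=\min\{k,\lfloor T/(6k)\rfloor\}$. Then $6t\le T$, and $X$ does not depend on the draws. If $2\le T<6k$, use Law II with $u=1$.

Part 1 of the theorem follows from B.2. In both cases $u\ge c\min\{g,1+T/g\}$, so $uJ/8\ge c\Psi$, and part 2 follows from (4).

By part 1, a $(g,T)$-arm set $\mathcal K$ contains, for every realization, an arm of load at most $8g$. The union bound gives $1\le|\mathcal K|e^{-c\Psi}$. □

## Appendix C: Proof of Theorem 2

By Condition 1, the rate inequality in (2) implies the EE inequality with $g$ replaced by $\kappa^2g$. It therefore suffices to treat loads and rates.

### C.1 Properties of the Kernel

**(K1)** *The function $f_\ell$ is nondecreasing in $\ell$, and $f_{a\ell}\le a^\alpha f_\ell$ for $a\ge1$. Moving one argument by at most $a\ell$ changes $f_\ell$ by a factor at most $(1+a)^\alpha$.*

This is immediate from the definition. The functions $M_p$ and $W$ inherit these properties.

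**(K2)** *If one point $z_Q$ is chosen in each dyadic square of side $s$, then $\sum_Qf_\ell(x,z_Q)\le C(1+\ell/s)^2$.*

At most $C4^i(1+\ell/s)^2$ of these squares meet $D(x,2^i\ell)$, and $\sum_i4^i2^{-i\alpha}$ converges because $\alpha>2$.

**(K3)** *Let $a,b\ge0$. If $p(Q)\le a\,p'(Q)+b$ for every dyadic square $Q$, then $M_p(x,\ell)\le C(aM_{p'}(x,\ell)+b)$ for all $x\in\Omega$ and $\ell\ge1$.*

For $r\ge1$, the set $D(x,r)\cap\Omega$ is covered by at most four disjoint dyadic squares contained in $D(x,8r)$. Hence $p(D(x,r))\le a\,p'(D(x,8r))+4b$. The claim follows because $M_p(x,\ell)$ is within constant factors of $\sum_{i\ge0}2^{-i\alpha}p(D(x,2^i\ell))$, and likewise for $p'$.

### C.2 Enlarged Arms

**Proposition 1** *The family $\mathcal E_q$ is a $(Cq,\infty)$-arm set, and $\ln|\mathcal E_q|\le C(1+LY/q)(\ln Y)^2$.*

*Proof* The bisectors of pairs of sites divide the plane into $O(Y^4)$ faces of all dimensions, and the ranking is constant on each face. There are thus $O(Y^5)$ prefixes. There are at most $2^{\lceil Y/q\rceil}$ unions of blocks, and the size bound follows.

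Fix a profile and a configuration $A$. Let $Z$ be the union of the $q$-blocks that meet $A$. Every dyadic square satisfies $|Z\cap Q|\le q|A\cap Q|+2q$. Put

$$\ell_x=d(x,A),\qquad\omega(x)=\frac{M_Z(x,\ell_x)}{M_A(x,\ell_x)},\qquad\nu(x)=\omega(x)I_A(x)\lambda(x).$$

By (K3) and $M_A(x,\ell_x)\ge1$, we have $1\le\omega(x)\le Cq$. If $A\subseteq B\subseteq Z$, then $d(x,B)\le\ell_x$, so

$$I_B(x)\le\sigma^2\ell_x^\alpha+M_Z(x,\ell_x)\le\omega(x)I_A(x).\tag{5}$$

We next show that

$$\nu(X)\le C_1LY\rho(A).\tag{6}$$

Assign each user to the dyadic square that contains it and whose side $s$ satisfies $s\le\ell_x<2s$. Suppose that the users assigned to $Q$ are served by $h\ge1$ stations of $A$. Lemma 2(1) and (K1) give $\omega(x)\le CM_{\mathcal Y}(x_Q,s)/h$ for each of them. The sum of $I_A(x)\lambda(x)$ over these users is at most $Ch\rho(A)$. They therefore contribute at most $CM_{\mathcal Y}(x_Q,s)\rho(A)$ to $\nu(X)$.

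By (K2), the sum of $M_{\mathcal Y}(x_Q,s)$ over the squares of side $s$ is at most $CY$. There are $L+1$ possible sides, which proves (6).

For $z\in Z\setminus A$, let $U_z$ be the set of users that rank $z$ before their server in $A$. Call $z$ *bad* if $\nu(U_z)>q\rho(A)$. If there are no bad sites, take $B=Z$.

Otherwise, draw $\lceil C_1(LY/q)\ln(2Y)\rceil$ users independently, with probabilities proportional to $\nu$. By (6), the set $U_z$ of a given bad site is missed with probability at most $1/(2Y)$. Some sample therefore meets all these sets. For each sampled user, delete from $Z$ the prefix that precedes its server in $A$. This deletes every bad site and no site of $A$. Let $B$ be the result.

In both cases $B\in\mathcal E_q$ and $A\subseteq B\subseteq Z$. By (5), rates decrease by a factor at most $Cq$. A station of $A$ gains no users, so its load is at most $Cq\rho(A)$. A station $z\in B\setminus A$ serves only users of $U_z$, so its load is at most $C\nu(U_z)\le Cq\rho(A)$. □

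### C.3 Graded Arms

**Lemma 3** *Fix a profile, a configuration $A$, weights $p$, and a real number $q\ge1$. Suppose that, for a constant $C'$,*

$$|A\cap Q|\le q\,(p(Q)+1)\ \text{ for every dyadic }Q,\qquad M_p(x,d(x,\mathcal Y))\le C'q\ \text{ for every }x\in X.\tag{7}$$

*Then $I_{B_p}\le CLq$ on $X$, and $\rho(B_p)\le CL^2q\,\rho(A)$.*

*Proof* For a user $x$, write $\ell=d(x,B_p)$ and $\delta=d(x,\mathcal Y)$. Call $x$ *remote* if $\ell\le8\delta$, and *local* otherwise.

*Step 1: $W(x,\ell)\le Cq$ for remote users, and $W(x,\ell)\le C$ for local users.*

For a remote user, $W(x,\ell)\le8^\alpha W(x,\delta)\le Cq$ by Condition 1 and (7).

For a local user, choose a power of two $s$ with $\ell/8<s\le\ell/4$. Then $1\le\delta<s<2^L$. Let $Q$ be the dyadic square of side $s$ that contains the site nearest to $x$. Every point of $Q$ is within $\delta+\sqrt2s<\ell/2$ of $x$. Hence $Q$ contains no site of $B_p$, so it is not heavy and $W(x_Q,s)<1$. Since $|x-x_Q|\le2s$, (K1) gives $W(x,\ell)\le C$.

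*Step 2: $I_{B_p}(x)\le CL(1+W(x,\ell))$.*

The noise term of $I_{B_p}(x)$ is at most $W(x,\ell)$, and the site chosen for $\Omega$ contributes at most 1. By (K2), the heavy squares of any one side $s>\ell$ contribute at most $C$. For $s\le\ell$, the heavy squares of side $s$ other than $\Omega$ contribute at most

$$C\sum_QW(x_Q,s)f_\ell(x,x_Q),\tag{8}$$

where the sum is over all dyadic squares of side $s$.

By (K2), the noise part of (8) is at most $C\sigma^2s^\alpha(\ell/s)^2\le C\sigma^2\ell^\alpha$. For the other part, we claim that every site $z$ satisfies

$$\sum_Qf_s(x_Q,z)f_\ell(x,x_Q)\le Cf_\ell(x,z).\tag{9}$$

Put $h=|x-z|$. If $h\le\ell$, then $f_\ell(x,z)=1$, and (9) follows from $\sum_Qf_s(x_Q,z)\le C$.

Suppose $h>\ell$. The squares with $|x-x_Q|\ge h/2$ have $f_\ell(x,x_Q)\le2^\alpha f_\ell(x,z)$, and the same bound handles them. The remaining squares have $|x_Q-z|\ge h/2$. By (K2), they contribute at most $C(s/h)^\alpha(\ell/s)^2\le C(\ell/h)^\alpha$. This proves (9).

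Multiplying (9) by $p(z)$ and summing over $z$ shows that (8) is at most $CW(x,\ell)$. Summing over the $L+1$ sides completes Step 2.

It follows that $I_{B_p}\le CLq$ for remote users and $I_{B_p}\le CL$ for local users.

*Step 3: the load.*

Fix $z\in B_p$. Divide its users into $L+1$ classes according to the power of two $r$ with $r\le\ell<2r$. The users of a class lie in $D(z,2r)$.

The remote users of a class have $d(x,A)\ge\delta\ge r/8$. By Lemma 2(1), their total demand is at most $C\rho(A)$. They add at most $CLq\rho(A)$ to the load of $z$.

If the class contains a local user $x$, then (7), (K3) and Step 1 give

$$M_A(x,\ell)\le Cq\,(M_p(x,\ell)+1)\le Cq.$$

Every site in $D(z,4r)$ is within $6\ell$ of $x$, so $|A\cap D(z,4r)|\le Cq$. By Lemma 2(2), the class has total demand at most $Cq\rho(A)$. Its local users therefore also add at most $CLq\rho(A)$.

Summing over the classes proves the lemma. □

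Since $\Theta_A\le C$, Lemmas 1 and 3 show that (7) implies (2) for $B=B_p$ and $g=CL^2q$.

For $q=\sqrt Y$ and the constant weight $p=1/q$, both inequalities in (7) hold for every $A$ and every profile. **This proves part 1 of Theorem 2.**

**Proposition 2** *If $q\ge1$ is an integer with $q^2\ge T$, then $\mathcal G_q$ is a $(C_2L^2q,T)$-arm set for a constant $C_2$, and*

$$\ln|\mathcal G_q|\le C\lceil Y/q^2\rceil(1+T/q)\ln Y.$$

*Proof* Put $G=\lceil Y/q^2\rceil$. There are at most $2^G(Y+1)^{GT/q}$ admissible weights, which gives the size bound.

Let $\Theta_A\ge1/T$ on $X$, so that $I_A\le CT$ on $X$. Call a $q^2$-block *dense* if it contains more than $T$ sites of $A$. Let $A'$ be the set of sites of $A$ outside dense blocks, so that $|A'|\le GT$. Mark every $q$-th element of $A'$ in the list order.

Give weight $1/q$ to all sites of dense blocks, weight 1 to marked sites, and weight 0 to the rest. Then $B_p\in\mathcal G_q$.

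The number of marked sites in a dyadic square $Q$ differs from $|A'\cap Q|/q$ by at most one. This gives the first inequality in (7).

Moreover, $Q$ contains at most $|A\cap Q|/T$ dense blocks and meets at most two others. Each has weight at most $q$, so

$$p(Q)\le\Big(\frac qT+\frac1q\Big)|A\cap Q|+2q+1.$$

By (K1) and (K3), every user satisfies

$$M_p(x,d(x,\mathcal Y))\le M_p(x,d(x,A))\le C\Big[\Big(\frac qT+\frac1q\Big)I_A(x)+q\Big]\le C\Big(q+\frac Tq\Big)\le Cq.$$

This is the second inequality in (7), and Lemma 3 applies. □

### C.4 End of the Proof

By part 1, $\ln N=0$ unless $g\le CL^2\sqrt Y$, which we now assume. Apply Proposition 1 with $q=\lfloor g/C\rfloor$, or keep all the arms if this integer is zero. In both cases,

$$\ln N\le CL^2(\ln Y)^2\,\frac Yg.\tag{10}$$

It remains to prove the bound with $(Y/g^2)(1+T/g)$ in place of $\Psi$, for finite $T$. Put $q=\lfloor g/(C_2L^2)\rfloor$.

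If $q\ge1$ and $q^2\ge T$, then $g/(2C_2L^2)\le q\le C\sqrt Y$, and Proposition 2 gives

$$\ln N\le CL^6(\ln Y)\,\frac{Y}{g^2}\Big(1+\frac Tg\Big).$$

Otherwise $g\le CL^2\max\{1,\sqrt T\}$, which implies $g\le CL^4(1+T/g)$. Writing $Y/g=(Y/g^2)\,g$ in (10) then gives the required bound. □

## Appendix D: Proof of Corollary 1

Take the random profile of Theorem 1 and multiply all demands by $\rho_{th}/(8g)$. Every realization then has a feasible configuration of load at most $\rho_{th}/g$. Any fixed configuration is feasible with probability at most $e^{-c\Psi}$.

Fix the internal randomness of the policy. Until its first feasible slot, the policy observes only zeros, so it follows a sequence of configurations that does not depend on the profile. By the union bound, some slot among the $H+n$ is feasible with probability at most $(n+H)e^{-c\Psi}$.

After averaging over the internal randomness, this bound holds for at least one realization of the profile. For that realization, the target reward is zero if no slot is feasible, and at most $n\mu^*$ otherwise. The regret bound follows.

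If $T\ge Cg$, the set $X$ is fixed. The rates and the EE of every configuration are then the same in all realizations, so reporting them reveals nothing. In a source task scaled down until no configuration is overloaded in any realization, the state is also independent of the realization. The argument is therefore unchanged. □

## Appendix E: Abbreviations

BS: base station. EE: energy efficiency. SINR: signal to interference and noise ratio. TLEEM-UCB: the transfer learning upper confidence bound policy of [1].

## References

1. Modi, N., Mary, P., Moy, C.: Transfer restless multi-armed bandit policy for energy efficient heterogeneous cellular network. EURASIP Journal on Advances in Signal Processing (2019)
2. Oh, E., Son, K., Krishnamachari, B.: Dynamic base station switching-on/off strategies for green cellular networks. IEEE Transactions on Wireless Communications **12**(5), 2126–2136 (2013)
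3. Gilkar, W.B., Ghatak, G.: Joint sleep mode activation and load balancing with dynamic cell load: a combinatorial bandit approach. arXiv:2602.04808 (2026)
4. Zhuang, B., Guo, D., Honig, M.L.: Traffic-driven spectrum allocation in heterogeneous networks. arXiv:1408.6011 (2014)
5. Lei, L., Yuan, D., Ho, C.K., Sun, S.: Optimal cell clustering and activation for energy saving in load-coupled wireless networks. arXiv:1502.04344 (2015)
6. González G., D., et al.: A novel multiobjective cell switch-off framework for cellular networks. arXiv:1506.05595 (2015)
7. Gupta, S., Moondra, J., Singh, M.: Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230 (2023)
8. Gupta, S., Moondra, J., Singh, M.: Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555 (2025)
9. Shivaswamy, P., Joachims, T.: Multi-armed bandit problems with history. In: International Conference on Artificial Intelligence and Statistics (AISTATS) (2012)
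10. Prevost, A., Mathieu, T., Radji, W., Maillard, O.-A.: Transfer learning in bandits from unknown adaptive policies: problem-dependent lower and upper bounds. arXiv:2610.21582 (2026)
11. Bei, X., Chen, N., Zhang, S.: On the complexity of trial and error. In: ACM Symposium on Theory of Computing (STOC) (2013)
12. Halldórsson, M.M.: Wireless scheduling with power control. ACM Transactions on Algorithms **9**(1) (2012)
13. Bern, M., Eppstein, D., Gilbert, J.: Provably good mesh generation. Journal of Computer and System Sciences **48**(3), 384–409 (1994)
14. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete and Computational Geometry **2**, 127–151 (1987)
15. Balogh, J., Morris, R., Samotij, W.: Independent sets in hypergraphs. Journal of the American Mathematical Society **28**, 669–709 (2015)
16. Saxton, D., Thomason, A.: Hypergraph containers. Inventiones Mathematicae **201**, 925–992 (2015)
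17. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**, 13–30 (1963)
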